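# A Note on Isotropic Noise in Randomized Kaczmarz: A Logarithmic Speedup and Its Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Bergou, Boucherouite, Dutta, Li, and Ma suggested that rough knowledge of the singular values of $A$ should suffice to accelerate the randomized Kaczmarz (RK) algorithm for a consistent system $Ax=b$: one injects noise and later returns to the exact system. Their example, however, uses singular vectors. We determine what can be achieved with *isotropic* noise, meaning predetermined rescalings of $A$ and $b$, fresh Gaussian noise in $A$, and fresh centered noise in $b$. Consider matrices with $m\ge4$ unit rows and smallest nonzero singular value at least $\sigma$, and start RK at zero. For a fixed relative root-mean-square error $\delta\le1/2$, the optimal worst-case number of iterations is

$$
\Big(\frac{\pi}{8}+o(1)\Big)\,\frac{m}{\sigma^2}\,\frac{\operatorname{arccosh}^2(1/\delta)}{\log(1/\sigma)}\qquad(\sigma\to0).
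$$

Noiseless RK needs at least $(m/\sigma^2-1)\log(1/\delta)$ iterations on this class. The gain is therefore unbounded, but only logarithmic. It is attained by an explicit rescaling of $b$ that depends on $A$ only through $m$ and $\sigma$. We also give the sharp asymptotics uniformly in $\delta\le 1/2$.

## 1. Introduction

Row-action methods are attractive for large linear systems because they read one equation at a time and store a single vector. Consider a consistent system

$$
Ax=b,\qquad A\in\mathbb R^{m\times n},\qquad x_{\rm LS}=A^\dagger b. \tag{1.1}
$$

Suppose that iteration $j$ sees noisy data $\tilde A_j$ and $\tilde b_j$. The randomized Kaczmarz algorithm (RK) [17] draws an index $i=i(j)$ with probability $\|\tilde a_{j,i}\|^2/\|\tilde A_j\|_F^2$, where $\tilde a_{j,i}^\top$ is the $i$th row of $\tilde A_j$. It then sets

$$
x_{j+1}=x_j-\frac{\tilde a_{j,i}^\top x_j-\tilde b_{j,i}}{\|\tilde a_{j,i}\|^2}\,\tilde a_{j,i}. \tag{1.2}
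$$

Without noise, its cost is governed by $R(A)=\|A^\dagger\|^2\|A\|_F^2$.

Bergou et al. [3] showed that, on a fixed doubly-noisy system, $R(\tilde A)$ takes the place of $R(A)$. This led them to the hypothesis that noise designed from approximate singular values can speed up RK [3, Section 3.1]. Their illustration raises the smallest singular value by a rank-one update, which requires the corresponding singular vectors.

We study the hypothesis for noise that prefers no direction. An **isotropic schedule** of length $k$ is

$$
\tilde A_j=s_jA+g_jG_j,\qquad \tilde b_j=c_jb+e_j,\qquad 0\le j<k. \tag{1.3}
$$

The real numbers $s_j,g_j,c_j$, with $(s_j,g_j)\neq(0,0)$, are fixed in advance and do not depend on $b$. The $G_j$ are standard Gaussian matrices and the $e_j$ are centered random vectors, drawn independently of one another and of the past.

The schedule is **scalar** if $\tilde A_j=A$ and $\tilde b_j=c_jb$. For $c_j\ne0$, this produces the same iterates as keeping $b$ and using the multiplicative noise $\tilde A_j=c_j^{-1}A$.

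A schedule is **$\delta$-accurate on $A$** if, starting from $x_0=0$,

$$
\mathbb E\|x_k-x_{\rm LS}\|^2\le\delta^2\quad\text{for every } b\in{\rm range}(A)\text{ with }\|x_{\rm LS}\|=1.
$$

Our bounds are expressed through the function

$$
\Phi(\xi,\eta)=\max_{0\le\varphi\le\pi/2}(\xi-\eta\varphi)\sin\varphi,\qquad \xi,\eta>0. \tag{1.4}
$$

### 1.1. Contributions and organization

Section 2 treats noise that does not shrink the matrix. Section 3 contains the construction and the matching lower bound. Section 4 evaluates the resulting speedup.

Call a matrix *standardized* if its rows have unit norm. For $m\ge 4$, $0<\sigma<1$, and $0<\delta\le1/2$, put

$$
R=\frac m{\sigma^2},\qquad K=R\,\Phi\Big(\operatorname{arccosh}\frac1\delta,\ \frac2\pi\log\frac1\sigma\Big). \tag{1.5}
$$

Our contributions are the following. The $o(1)$ terms refer to $\sigma\to0$ and are uniform in $m$ and $\delta$.

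- One scalar schedule of length at most $(1+o(1))K$ is $\delta$-accurate on every standardized matrix with $m$ rows and $\sigma_{\min}(A)\ge\sigma$. It uses no additional vector and ends on the exact system. Theorem 3.4 proves this in a form that also allows unequal row norms.
- Every isotropic schedule that is $\delta$-accurate on this class has length at least $(1-o(1))K$. If $m\ge\log^4(1/\sigma)$, a single matrix forces this bound, even for schedules designed with full knowledge of that matrix; see Theorem 3.7.
- Noise in $A$ alone that does not decrease $\|A\|_F$, such as the noise constructed in [3], gains at most a constant factor at fixed accuracy from $x_0=0$; see Proposition 2.2.

| Noise | Iterations for $\delta$-accuracy | Reference |
|---|---|---|
| None | between $(R-1)\log\frac1\delta$ and $\lceil 2R\log\frac1\delta\rceil$ | [16, 17] |
| In $A$ only, Frobenius norm not decreased | at least $(1-\delta)^2R$ | Proposition 2.2 |
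| Scalar | at most $(1+o(1))K$ | Theorem 3.4 |
| Isotropic | at least $(1-o(1))K$ in the worst case | Theorem 3.7 |

*Table 1. RK on standardized matrices with $m$ rows and $\sigma_{\min}(A)=\sigma$. For fixed $\delta$, $K$ has order $R/\log(1/\sigma)$.*

### 1.2. Notation

We write $\sigma_{\min}(A)$ for the smallest nonzero singular value and $a_i^\top$ for the rows of $A$, which we assume are nonzero. Put

$$
u_i=\frac{a_i}{\|a_i\|},\qquad H=\frac{A^\top A}{\|A\|_F^2},\qquad B=I-H,\qquad \nu(A)=\max_i u_i^\top H^\dagger u_i .
$$

The random vector $u$ equals $u_i$ with probability $\|a_i\|^2/\|A\|_F^2$, so $\mathbb E\,uu^\top=H$. We have $1\le\nu(A)\le R(A)$. A standardized matrix satisfies $\nu(A)\le m$, because its leverage scores are at most one. Finally, $x_+=\max\{x,0\}$, $\mathrm i$ is the imaginary unit, and $C$ denotes an absolute constant that may change between occurrences.

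### 1.3. Brief literature review

Strohmer and Vershynin [17] proved the linear convergence of RK. Needell [12] and Zouzias and Freris [18] allowed noise in $b$. The doubly-noisy analysis of [3] was extended to arbitrary starting points in [4], and to block and extended methods in [6]. These works concern a fixed noisy system. The closest predecessor of our question is [3, Section 3.1].

Momentum variants of RK [10, 11] need only $O((m/\sigma)\log(1/\delta))$ iterations on standardized matrices. They maintain an additional vector and lie outside (1.2)–(1.3). Our lower bound shows that isotropic noise cannot reproduce their acceleration.

Several of our tools have earlier sources. Designing an error polynomial goes back to semi-iterative methods [7]. Polynomials with restricted coefficients are used to stabilize extrapolation in [2, 14], and [2] solves the constrained Chebyshev problem near the two ends of the constraint range. The logarithmic effect of bounded coefficients is familiar from the Markov-type inequalities of Borwein and Erdélyi [5]. The second-moment operator of RK appears in [1], and $\nu(A)$ is a version of the statistical condition number of [9].

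Here we identify the coefficient constraint imposed by the sampling variance of RK. We then solve the resulting extremal problem with its sharp constant.

## 2. Noise That Does Not Shrink the Matrix

We first examine how much the construction of [3] can gain. We use two known results.

**Theorem 2.1** ([3, Theorem 3.1], [16, Theorem 1], [4, Corollary 1]). *Assume that (1.1) is consistent.*

*(I) Apply RK to a fixed system with $\tilde A=A+E$ and $\tilde b=b+e$, where $x_0-x_{\rm LS}\in{\rm range}(\tilde A^\top)$. Then*

$$
\mathbb E\|x_k-x_{\rm LS}\|^2\le\Big(1-\frac1{R(\tilde A)}\Big)^k\|x_0-x_{\rm LS}\|^2+\frac{\|Ex_{\rm LS}-e\|^2}{\sigma^2_{\min}(\tilde A)} .
$$

*(II) Without noise, and with $x_0\in{\rm range}(A^\top)$, we have $\mathbb E[x_k-x_{\rm LS}]=B^k(x_0-x_{\rm LS})$.*

By (I), noiseless RK is $\delta$-accurate after $\lceil2R(A)\log(1/\delta)\rceil$ iterations. Applying (II) to a right singular vector for $\sigma_{\min}(A)$ shows that at least $(R(A)-1)\log(1/\delta)$ iterations are necessary.

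**Proposition 2.2.** *Let $\tilde b_j=b$, and let the $\tilde A_j$ be arbitrary matrices, possibly depending on $b$ and on the past, with $\|\tilde A_j\|_F\ge\|A\|_F/L$. If (1.2) is $\delta$-accurate on $A$ and $\delta<1$, then $k\ge(1-\delta)^2R(A)/L^2$.*

*Proof.* Let $x_{\rm LS}$ be a unit right singular vector for $\sigma_{\min}(A)$, so that $\|b\|=\sigma_{\min}(A)$. The vector $x_{j+1}$ is the orthogonal sum of a projection of $x_j$ and $b_i\tilde a_{j,i}/\|\tilde a_{j,i}\|^2$. Averaging over $i$ gives

$$
\mathbb E\|x_{j+1}\|^2\le\mathbb E\|x_j\|^2+\mathbb E\frac{\|b\|^2}{\|\tilde A_j\|_F^2}\le\mathbb E\|x_j\|^2+\frac{L^2}{R(A)}.
$$

Hence $(1-\delta)^2\le\mathbb E\|x_k\|^2\le kL^2/R(A)$. ∎

The noise in [3, Section 3.1] increases one singular value and keeps the others, so Proposition 2.2 applies with $L=1$. This is consistent with the toy example there, whose starting point is much farther from $x_{\rm LS}$ than the origin is.

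## 3. Main Results

By Proposition 2.2, noise in $A$ can give an unbounded gain at fixed accuracy only if it shrinks the matrix. The simplest way to shrink a matrix is to divide it by a number. *Can this accelerate RK, although it leaves the scaled condition number unchanged?* Theorem 3.4 shows that it can when the number varies with the iteration, and Theorem 3.7 gives the limit.

We start with some properties of $\Phi$.

**Lemma 3.1.** *The function $\Phi$ is increasing in $\xi$ and decreasing in $\eta$. Moreover:*

*(I) The maximizer in (1.4) solves $\eta(\varphi+\tan\varphi)=\xi$, and $\Phi(\xi,\eta)=\eta\sin\varphi\tan\varphi$. In particular, $\Phi(\xi,\eta)\sim\xi^2/(4\eta)$ as $\xi/\eta\to0$.*

*(II) $\Phi(r\xi,\eta/r)\ge r^3\Phi(\xi,\eta)$ for $0<r\le1$.*

*(III) $\Phi(\xi,\eta)\ge1/(16\eta)$ for $\xi,\eta\ge1$.*

*Proof.* Monotonicity is clear, and (I) follows by differentiation. For (II), replace the maximizer $\varphi$ by $r^2\varphi$ and use $\sin(r^2\varphi)\ge r^2\sin\varphi$. For (III), take $\varphi=1/(2\eta)$. ∎

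### 3.1. A scalar schedule that speeds up RK

Let $P_j=I-u_{i(j)}u_{i(j)}^\top$, $\Pi_0=I$, and $\Pi_t=P_{k-1}\cdots P_{k-t}$. Given a real polynomial $p(y)=\sum_{t=0}^kw_ty^t$ with $p(1)=1$, use the scalar schedule

$$
c_j=\sum_{t=k-j}^kw_t. \tag{3.1}
$$

Then $x_{j+1}=P_jx_j+c_j(I-P_j)x_{\rm LS}$. Starting from zero, we get $x_k=\sum_jc_j(\Pi_{k-1-j}-\Pi_{k-j})x_{\rm LS}$, which telescopes to

$$
x_{\rm LS}-x_k=\sum_{t=0}^kw_t\Pi_tx_{\rm LS}
=p(B)x_{\rm LS}+\sum_{t=0}^kw_t(\Pi_t-B^t)x_{\rm LS}. \tag{3.2}
$$

The next lemma controls the last sum. In it, $\Pi_t$ denotes a product of $t$ independent copies of $I-uu^\top$, for any $t\ge0$.

**Lemma 3.2.** *Let $0<\varepsilon\le1/2$, $R(A)\le R$, and $\nu(A)\le\nu\le\varepsilon R/2$. Put $q=1-2(1-\varepsilon)/R$. The eigenvalues of $B$ on ${\rm range}(A^\top)$ lie in $[0,\sqrt q]$, and every $x\in{\rm range}(A^\top)$ satisfies*

$$
\sum_{t\ge0}q^{-t}\,\mathbb E\|(\Pi_t-B^t)x\|^2\le\frac{2\nu}{\varepsilon^2}\|x\|^2 .
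$$

*Proof.* We work on ${\rm range}(A^\top)$, where the eigenvalues $\lambda$ of $H$ lie in $[1/R,1]$. On this interval,

$$
q-(1-\lambda)^2\ge\varepsilon\lambda. \tag{3.3}
$$

Indeed, the left side is concave, and the inequality holds at both endpoints because $1/R\le\varepsilon/2$. This proves the first assertion.

For symmetric $Y$, define the order-preserving map

$$
\mathcal T(Y)=\mathbb E[(I-uu^\top)Y(I-uu^\top)]=Y-HY-YH+\mathbb E[(u^\top Yu)uu^\top].
$$

Put $\mu=(1-\varepsilon)/R$ and $X_0=(H-\mu I)^{-1}$. Since $H-\mu I\succeq\varepsilon H$, we have $u_i^\top X_0u_i\le\nu/\varepsilon$. Consequently,

$$
\mathcal T(X_0)\preceq qX_0-2I+\frac\nu\varepsilon H,\qquad \mathcal T(I)=qI+2\mu I-H.
$$

As $2\mu\nu/\varepsilon\le1$, the matrix $X=X_0+(\nu/\varepsilon)I$ satisfies $\mathcal T(X)\preceq qX-I$.

Let $Y_t=\mathcal T^t(I)=\mathbb E\,\Pi_t^\top\Pi_t$. Applying $q^{-t-1}\mathcal T^t$ to the last inequality and summing over $t$ gives $\sum_tq^{-t-1}Y_t\preceq X$. Thus

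$$
\sum_{t\ge0}q^{-t-1}u_i^\top Y_tu_i\le\frac{2\nu}\varepsilon\quad\text{for every }i. \tag{3.4}
$$

For $Y\succeq0$, we have $\mathcal T(Y)\preceq BYB+\mathbb E[(u^\top Yu)uu^\top]$. By induction,

$$
Y_t-B^{2t}\preceq\sum_{j+l=t-1}B^j\,\mathbb E[(u^\top Y_lu)uu^\top]\,B^j .
$$

Multiplying by $q^{-t}$, summing, and using (3.4) and then (3.3), we obtain

$$
\sum_tq^{-t}(Y_t-B^{2t})\preceq\frac{2\nu}\varepsilon\sum_jq^{-j}B^{2j}H=\frac{2\nu}\varepsilon\,qH(qI-B^2)^{-1}\preceq\frac{2\nu}{\varepsilon^2}I.
$$

Finally, $x^\top(Y_t-B^{2t})x=\mathbb E\|(\Pi_t-B^t)x\|^2$. ∎

Our coefficients $w_t$ come from an oscillating weight. For $\eta,\alpha>0$, the beta integral gives

$$
J(\alpha):=\int_{\mathbb R}(\operatorname{sech}\theta)^\alpha\cos(\eta\theta)\,d\theta=\frac{2^{\alpha-1}}{\Gamma(\alpha)}\Big|\Gamma\Big(\frac{\alpha+\mathrm i\eta}2\Big)\Big|^2>0. \tag{3.5}
$$

Define

$$
W(\theta)=\frac{\sqrt{\operatorname{sech}\theta}\,\cos(\eta\theta)}{J(1/2)},\qquad 
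\Psi(z)=\int_{\mathbb R}e^{z\operatorname{sech}\theta}\,W(\theta)\,d\theta .
$$

The function $\Psi$ will play the role of a Chebyshev polynomial.

**Lemma 3.3.** *Fix $0<\varepsilon\le1/2$. As $\eta\to\infty$:*

*(I) $\int|W|\le C\sqrt\eta\,e^{\pi\eta/2}$.*

*(II) $\sup_{r\ge0}e^{-\varepsilon r}|\Psi(-r)|\le1+o(1)$.*

*(III) Once $\eta$ is large enough in terms of $\varepsilon$, every $\xi\ge1$ satisfies*

$$
\Psi\big((1+\varepsilon)\,\Phi((1+\varepsilon)\xi,\eta)\big)\ge(1+\varepsilon/3)\cosh\xi .
$$

*Proof.* (I) Stirling's formula in (3.5) gives

$$
J(1/2)=(2+o(1))\sqrt{\pi/\eta}\;e^{-\pi\eta/2}, \tag{3.6}
$$

and $\sqrt{\operatorname{sech}\theta}$ is integrable.

(II) Replace $\cos(\eta\theta)$ by $e^{\mathrm i\eta\theta}$ in the integral for $\Psi(-r)$. In the strip $0\le\operatorname{Im}\theta<\pi/2$, we have $\operatorname{Re}\operatorname{sech}\theta>0$ and $|\cosh\theta|\ge|\sinh\operatorname{Re}\theta|$. Cauchy's theorem and dominated convergence therefore let us move the contour to $\operatorname{Im}\theta=\pi/2$. There, $\operatorname{sech}(x+\mathrm i\pi/2)=-\mathrm i/\sinh x$. By (3.6),

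$$
\Psi(-r)=(1+o(1))\sqrt{\eta/\pi}\,\operatorname{Re}\big(e^{-\mathrm i\pi/4}Z(r)\big),\qquad 
Z(r)=\int_0^\infty\frac{e^{\mathrm i(\eta x+r/\sinh x)}}{\sqrt{\sinh x}}\,dx,
$$

where the $o(1)$ term does not depend on $r$. The bound $|Z(r)|\le C$ settles the range $r\ge\eta^{1/20}$.

For $r\le\eta^{1/20}$, compare $Z(r)$ with the improper integral

$$
Z_0(r)=\int_0^\infty\frac{e^{\mathrm i(\eta x+r/x)}}{\sqrt x}\,dx=\sqrt{\pi/\eta}\;e^{\mathrm i\pi/4+2\mathrm i\sqrt{\eta r}}.
$$

This value follows by Abel summation from the classical formula $\int_0^\infty x^{-1/2}e^{-\alpha x-\beta/x}dx=\sqrt{\pi/\alpha}\,e^{-2\sqrt\alpha\sqrt\beta}$, valid for $\operatorname{Re}\alpha>0$ and $\operatorname{Re}\beta\ge0$.

Split both integrals at $x_1=\eta^{-2/5}$. On $(0,x_1)$, the integrands differ by at most $C(1+r)\sqrt x$, which contributes $O(\eta^{-11/20})$. On $(x_1,\infty)$, both phases are convex and have derivative at least $\eta-2r/x_1^2\ge\eta/2$. Both amplitudes are decreasing. Van der Corput's first-derivative estimate [15, Chapter VIII] bounds each tail by $Cx_1^{-1/2}/\eta=O(\eta^{-4/5})$. Hence $|Z(r)|\le(1+o(1))\sqrt{\pi/\eta}$ uniformly in this range.

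(III) The Taylor coefficients of $\Psi$ are the positive numbers $J(j+\frac12)/(j!\,J(\frac12))$. By (3.5) and Stirling's formula, uniformly in $\alpha>0$,

$$
\frac{J(\alpha+1)}{J(\alpha)}=\big(1+O(1/\eta)\big)\sqrt{1+\eta^2/\alpha^2}.
$$

For large $\eta$ and all $s>0$, it follows that

$$
\Psi((1+\varepsilon)s)\ge S:=\sum_{j\ge0}\prod_{l=1}^j\frac sl\sqrt{1+\frac{\eta^2}{(l-1/2)^2}}\ \ge\ \sum_{j\ge0}\frac{(4\eta s)^j}{(2j)!}=\cosh(2\sqrt{\eta s}). \tag{3.7}
$$

Take $\xi'=(1+\varepsilon)\xi$ and $s=\Phi(\xi',\eta)$. By Lemma 3.1, $\xi'=\eta(\varphi+\tan\varphi)$ and $s=\eta\sin\varphi\tan\varphi$ for some $\varphi\in(0,\pi/2)$.

First consider large $\xi$. The $l$th factor in (3.7) is at least $\omega(l)$, where $\omega(x)=s\sqrt{x^2+\eta^2}/x^2$. This function decreases and equals one at $x_*=\eta\tan\varphi\in[\xi'/2,\xi']$. An antiderivative of $\log\omega$ is $x\log\omega(x)+x+\eta\arctan(x/\eta)$, so $\int_0^{x_*}\log\omega=\xi'$. Also, $\omega(x)\le(x_*/x)^2$ for $x\le x_*$. If $\xi'\ge2$, the term $j=\lfloor x_*\rfloor$ alone gives

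$$
\log S\ge\int_1^{x_*}\log\omega\ge\xi'-2\log\xi'-2 .
$$

This is at least $(1+\varepsilon/2)\xi$ when $\xi$ exceeds a constant $\xi_\varepsilon$.

If $1\le\xi\le\xi_\varepsilon$, then $\varphi\to0$ uniformly, and so $2\sqrt{\eta s}/\xi'\to1$. We use (3.7) directly. In both cases,

$$
S\ge\cosh((1+\varepsilon/2)\xi)\ge\Big(1+\frac\varepsilon2\,\xi\tanh\xi\Big)\cosh\xi\ge(1+\varepsilon/3)\cosh\xi. \qquad∎
$$

**Theorem 3.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $\nu\ge1$, $R\ge C_\varepsilon\nu$, and $0<\delta\le1/2$. There is a scalar schedule, depending only on $R,\nu,\delta,\varepsilon$, of length*

$$
k\le(1+\varepsilon)\,R\,\Phi\Big(\operatorname{arccosh}\frac1\delta,\ \frac1\pi\log\frac R\nu\Big),
$$

*that is $\delta$-accurate on every $A$ with $R(A)\le R$ and $\nu(A)\le\nu$. Its final iterations use the exact system.*

*Proof.* It suffices to prove the bound with $1+C\varepsilon$ in place of $1+\varepsilon$, for $\varepsilon\le1/2$. Put $\xi=\operatorname{arccosh}(1/\delta)>1$ and $\eta=\pi^{-1}\log(R/\nu)$. All $o(1)$ terms refer to $R/\nu\to\infty$ with $\varepsilon$ fixed, and are uniform in the other parameters.

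*Construction.* Define $W$ and $\Psi$ with $\eta'=\eta/(1+\varepsilon)$ in place of $\eta$. Set

$$
M=\int|W|\le C\sqrt\eta\,(R/\nu)^{1/(2+2\varepsilon)},\qquad z_0=(1+\varepsilon)\Phi((1+\varepsilon)\xi,\eta').
$$

Lemmas 3.1 and 3.3 give

$$
\Phi(\xi,\eta)\le z_0\le(1+\varepsilon)^4\Phi(\xi,\eta),\qquad \Psi(z_0)\ge(1+\varepsilon/3)/\delta. \tag{3.8}
$$

Write the number $q$ of Lemma 3.2 as $e^{-2\zeta_0}$, so that $(1-\varepsilon)/R\le \zeta_0\le2/R$. Put $T=z_0/\zeta_0$ and $h=\lceil\varepsilon T\rceil$. By Lemma 3.1(III), $h\ge\varepsilon R/(32\eta)$. Therefore

$$
M/h=o(1),\qquad \nu M^2/h=o(1). \tag{3.9}
$$

We use the schedule (3.1) for the polynomial

$$
p(y)=\frac1{\Psi(z_0)}\Big(\frac1h\sum_{l=h}^{2h-1}y^l\Big)\int_{\mathbb R}y^{\lceil T\operatorname{sech}\theta\rceil}\,e^{z_0\operatorname{sech}\theta}\,W(\theta)\,d\theta. \tag{3.10}
$$

It satisfies $p(1)=1$, and its degree is at most

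$$
k=\lceil T\rceil+2h-1\le(1+C\varepsilon)R\,\Phi(\xi,\eta).
$$

Since $w_t=0$ for $t<h$, the last $h$ values of $c_j$ equal one.

*Bias.* We have $p(0)=0$. For $y=e^{-\zeta}$ with $\zeta\ge \zeta_0$, put $r=T(\zeta-\zeta_0)$. For $t\in[0,1]$,

$$
|y^{\lceil Tt\rceil}-y^{Tt}|\le \zeta y^{Tt},\qquad y^{Tt}e^{z_0t}=e^{-rt}\le1.
$$

Lemma 3.3(II) and (3.9) now yield

$$
\Psi(z_0)|p(y)|\le e^{-h\zeta}\big(|\Psi(-r)|+\zeta M\big)\le e^{-\varepsilon r}|\Psi(-r)|+M/h\le1+o(1).
$$

By the first assertion of Lemma 3.2, $\|p(B)x_{\rm LS}\|\le(1+o(1))/\Psi(z_0)$ when $\|x_{\rm LS}\|=1$.

*Variance.* In (3.10), substitute $\sqrt q\,y$ for $y$. The factor in parentheses then has coefficient $\ell_2$-norm at most $h^{-1/2}$, and the integral has coefficient $\ell_1$-norm at most $M$. Young's inequality gives

$$
\sum_tw_t^2q^t\le \frac{M^2}{h\,\Psi(z_0)^2}.
$$

By Minkowski's inequality, Cauchy–Schwarz, Lemma 3.2, and (3.9), the last sum in (3.2) has root-mean-square norm at most

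$$
\frac{M}{\sqrt h\,\Psi(z_0)}\cdot\frac{\sqrt{2\nu}}\varepsilon=\frac{o(1)}{\Psi(z_0)}.
$$

The total root-mean-square error is at most $(1+o(1))/\Psi(z_0)$. By (3.8), this is less than $\delta$ when $R/\nu$ is large. ∎

For standardized matrices, we may take $\nu=m$ and $R=m/\sigma^2$, where $\sigma$ is a lower bound on $\sigma_{\min}(A)$. Underestimating $\sigma_{\min}(A)$ by a constant factor costs only a constant factor. Thus a rough estimate of one singular value suffices for a logarithmic gain at fixed accuracy.

### 3.2. No isotropic schedule does better

We first remove the additive noise by conditioning on the sampled indices.

**Lemma 3.5.** *Fix $m\ge4$ and an isotropic schedule of length $k$. There are numbers $\alpha_j\in[0,1]$ and $\gamma_j\in\mathbb R$, depending only on $m$ and the schedule, with the following property. If the schedule is $\delta$-accurate on a standardized $A\in\mathbb R^{m\times m}$, then so is the iteration*

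$$
y_0=0,\qquad y_{j+1}=y_j+\big(\gamma_jb_{i(j)}-\alpha_ja_{i(j)}^\top y_j\big)a_{i(j)}, \tag{3.11}
$$

*with independent, uniformly distributed indices $i(j)$.*

*Proof.* Fix $j$ and omit it from the notation. The law of $\tilde A$ is invariant under every orthogonal map of $\mathbb R^{m^2}$ that fixes $\operatorname{vec}A$. Hence

$$
\mathbb E\frac{\operatorname{vec}\tilde A\,(\operatorname{vec}\tilde A)^\top}{\|\tilde A\|_F^2}=\frac{\alpha'}m\operatorname{vec}A\,(\operatorname{vec}A)^\top+\frac{1-\alpha'}{m^2}I,\qquad 
\mathbb E\frac{\tilde A}{\|\tilde A\|_F^2}=\frac{\gamma'}mA.
$$

Here $\alpha'\le1$ and $\gamma'$ depend only on $s,g,m$. The expectations exist because $\mathbb E\|\tilde A\|_F^{-2}<\infty$.

To see that $\alpha'\ge0$, let $X$ be the coordinate of $\tilde A$ along $A$, let $Y$ be an orthogonal coordinate, and let $Z$ be the remaining squared norm. These are independent, and

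$$
\alpha'=\mathbb E\,\frac{X^2-Y^2}{X^2+Y^2+Z}.
$$

If $g=0$, this equals one. Otherwise, it vanishes when $s=0$. The integrand increases with $X^2$, and shifting the mean of a centered Gaussian makes its square stochastically larger. Thus $\alpha'\ge0$.

Taking the trace of the $i$th diagonal block shows that index $i$ has probability $1/m$. Conditional on drawing $i$,

$$
\mathbb E\Big[\frac{\tilde a_i\tilde a_i^\top}{\|\tilde a_i\|^2}\,\Big|\,i\Big]=\alpha'a_ia_i^\top+\frac{1-\alpha'}mI,\qquad 
\mathbb E\Big[\frac{\tilde b_i\tilde a_i}{\|\tilde a_i\|^2}\,\Big|\,i\Big]=c\gamma'b_ia_i .
$$

The triples $(G_j,e_j,i(j))$ are independent across $j$. Therefore $\bar x_j=\mathbb E[x_j\mid i(0),\dots,i(k-1)]$ satisfies

$$
\bar x_{j+1}=\rho_j\bar x_j+\big(c_j\gamma_j'b_{i(j)}-\alpha_j'a_{i(j)}^\top\bar x_j\big)a_{i(j)},\qquad \rho_j=1-\frac{1-\alpha'_j}m .
$$

We have $\rho_j>0$ and $\rho_j\ge\alpha_j'$. The vectors $y_j=\bar x_j\prod_{l=j}^{k-1}\rho_l$ satisfy (3.11) with $\alpha_j=\alpha_j'/\rho_j$, and $y_k=\bar x_k$. Jensen's inequality completes the proof. ∎

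The next lemma is the converse of Lemma 3.3. Its proof uses the extended maximum principle [13, Theorem 3.6.9] in the following form. A subharmonic function on a strip is nonpositive if it is bounded above and has nonpositive upper limits at all but finitely many boundary points.

**Lemma 3.6.** *Let $M\ge1$, $\tau>0$, and $N=\log(3M)$. Let $F$ be entire and real on the real axis. Suppose that $|F|\le1$ on $(-\infty,0]$ and $|F(z)|\le Me^{\tau(\operatorname{Re}z)_+}$ on $\mathbb C$.*

*(I) If $z_0,\xi>0$ and $F(z_0)\ge\cosh\xi$, then $\tau z_0\ge\Phi(\xi,2N/\pi)$.*

*(II) $|F'(x)|\le128N\tau$ for $x\le0$.*

*Proof.* (I) Let $V(w)=\log|w+\sqrt{w^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$, extended by zero to $[-1,1]$. It is continuous and subharmonic, with $V(\cosh\xi)=\xi$ and $V(w)\le\log(1+2|w|)$. Thus $V(F(z))\le N+\tau(\operatorname{Re}z)_+$, and $V(F(z))=0$ for $z\le0$.

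Fix $\varphi\in(0,\pi/2)$ and put $\kappa=z_0/(\sin\varphi\tan\varphi)$. On the strip $0<\operatorname{Re}\theta<\pi/2$, define

$$
z(\theta)=\kappa(\sec\theta-\cos\theta),\qquad 
U(\theta)=V(F(z(\theta)))-\frac{2N}\pi\operatorname{Re}\theta-\tau\kappa\operatorname{Re}\tan\theta .
$$

The function $U$ is subharmonic. In the strip, $\operatorname{Re}\cos\theta\ge0$, $\operatorname{Re}\tan\theta\ge0$, and

$$
|\sec\theta-\tan\theta|=|\tan(\pi/4-\theta/2)|\le1.
$$

Hence $(\operatorname{Re}z(\theta))_+\le\kappa(1+\operatorname{Re}\tan\theta)$, and $U\le N+\tau\kappa$.

On the line $\operatorname{Re}\theta=0$, we have $z(\theta)\le0$, so $U=0$. On the line $\operatorname{Re}\theta=\pi/2$, except at $\theta=\pi/2$, the number $z(\theta)$ is purely imaginary, so $U\le0$. The maximum principle gives $U(\varphi)\le0$. Since $z(\varphi)=z_0$, this implies

$$
\xi\le\frac{2N}\pi\varphi+\frac{\tau z_0}{\sin\varphi}.
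$$

Rearranging and maximizing over $\varphi$ proves (I).

(II) On the disc $|z-x|\le N/\tau$, we have $|F|\le e^{2N}$. Take the Taylor polynomial of $F$ at $x$ of degree $d=\lceil3N\rceil\le4N$. On the disc of half the radius, it differs from $F$ by at most $e^{2N}2^{-d}\le1$. It is therefore bounded by $2$ on $[x-N/(2\tau),x]$. Markov's polynomial inequality gives $|F'(x)|\le8d^2\tau/N\le128N\tau$. ∎

**Theorem 3.7.** *For every $\varepsilon>0$ there is $\sigma_\varepsilon>0$ with the following property. Let $0<\sigma\le\sigma_\varepsilon$, $m\ge4$, and $0<\delta\le1/2$, and define $K$ by (1.5).*

*(I) An isotropic schedule that is $\delta$-accurate on all nonsingular standardized $m\times m$ matrices with $\sigma_{\min}(A)=\sigma$ has length $k\ge(1-\varepsilon)K$.*

*(II) If $m\ge\log^4(1/\sigma)$, there is one such matrix, depending only on $m,\sigma,\delta$, on which every $\delta$-accurate isotropic schedule has length $k\ge(1-\varepsilon)K$.*

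*Proof.* Put $R=m/\sigma^2$, $\xi=\operatorname{arccosh}(1/\delta)$, and $\eta=(2/\pi)\log(1/\sigma)$. The $o(1)$ terms refer to $\sigma\to0$ and are uniform in $m$, $\delta$, and the schedule. We may assume $k\le K$. By Lemma 3.5, it suffices to consider (3.11). We will repeatedly use $K\ge R/(16\eta)$, from Lemma 3.1(III).

Our matrices are block diagonal. They consist of an identity block, possibly empty, and blocks

$$
Q(s)=\begin{pmatrix}\sqrt{1-s^2/2}&s/\sqrt2\\ \sqrt{1-s^2/2}&-s/\sqrt2\end{pmatrix},\qquad \sigma\le s\le1.
$$

The first block is always $Q(\sigma)$. Each $Q(s)$ has unit rows and satisfies $Q(s)^\top Q(s)=\operatorname{diag}(2-s^2,s^2)$.

*Step 1: the mean.* Suppose that $x_{\rm LS}$ is a unit eigenvector of $H$ with eigenvalue $\lambda$. Then $\mathbb Ey_j=f_j(\lambda)x_{\rm LS}$, where

$$
f_0=0,\qquad f_{j+1}(\lambda)=(1-\alpha_j\lambda)f_j(\lambda)+\gamma_j\lambda.
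$$

Define $P(z)=1-f_k(1/R-z)$. Since $f_k(0)=0$, we have $P(1/R)=1$. For $x\le0$, accuracy on a matrix containing the block $Q(\sqrt{\sigma^2-mx})$ implies

$$
|P(x)|\le\delta. \tag{3.12}
$$

In particular, $|P(0)|\le\delta$.

Put $d_j=\gamma_j-\alpha_jf_j(1/R)$. Subtracting the recursions at $\lambda$ and $1/R$ gives

$$
f_{j+1}(\lambda)-f_{j+1}(1/R)=(1-\alpha_j\lambda)\big(f_j(\lambda)-f_j(1/R)\big)+(\lambda-1/R)\,d_j.
$$

With products taken over $j<l<k$, this yields

$$
P(z)=P(0)+z\sum_{j<k}D_j\prod_{l>j}(1+\beta_lz), \tag{3.13}
$$

where $D_j=d_j\prod_{l>j}(1-\alpha_l/R)$ and $\beta_l=\alpha_l/(1-\alpha_l/R)$.

*Step 2: the variance bounds the coefficients.* Let $x_{\rm LS}=v$ be the second coordinate vector, so that $Hv=v/R$. From (3.11),

$$
\mathbb E[v^\top y_k\mid i(j)]=\text{constant}+D_j\,(a_{i(j)}^\top v)^2.
$$

The variable $(a_{i(j)}^\top v)^2$ equals $\sigma^2/2$ with probability $2/m$ and is zero otherwise. Since $m\ge4$, its variance is at least $\sigma^4/(4m)=\sigma^2/(4R)$.

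The centered conditional expectations above are projections of $v^\top y_k$ onto mutually orthogonal subspaces, as in Hoeffding's decomposition [8]. Bessel's inequality gives

$$
\delta^2\ge\operatorname{Var}(v^\top y_k)\ge\frac{\sigma^2}{4R}\sum_jD_j^2,
\qquad\text{so}\qquad
\sum_j|D_j|\le\frac{2\delta\sqrt{KR}}\sigma. \tag{3.14}
$$

*Step 3: passing to exponentials.* Put $t_l=R\log(1+\beta_l/R)$ and $\tau_j=\sum_{l>j}t_l$. Then

$$
0\le t_l\le\beta_l\le\frac R{R-1}\le2,\qquad \beta_l-t_l\le \frac2R.
$$

Define

$$
\hat P(z)=P(0)+z\sum_jD_je^{\tau_jz}.
$$

The choice of $t_l$ ensures that $\hat P(1/R)=P(1/R)=1$.

Set $h=K/\eta$ and $\ell=2\eta/h=2\eta^2/K\le32\eta^3/R$. For small $\sigma$ and $x\in[-2\ell,0]$, the numbers $e^{t_lx}$ and $1+\beta_lx$ lie in $[0,1]$. They differ by at most $2|x|(|x|+1/R)$. By (3.13) and (3.14),

$$
|\hat P(x)-P(x)|\le2kx^2\Big(|x|+\frac1R\Big)\sum_j|D_j|\le\frac{C\delta\eta^7}{\sigma\sqrt{KR}}\le C\delta\eta^8\sigma=o(\delta). \tag{3.15}
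$$

Now let

$$
F(z)=\frac{\hat P(z)}\delta\cdot\frac1h\int_h^{2h}e^{tz}\,dt,\qquad \tau=\frac{kR}{R-1}+2h,\qquad M=\frac{17\eta^{3/2}}\sigma.
$$

Then $F(1/R)\ge1/\delta=\cosh\xi$. With $x=\operatorname{Re}z$, the averaging factor has modulus at most $e^{hx+hx_+}\min\{1,2/(h|z|)\}$. Hence (3.14) gives

$$
|F(z)|\le\Big(1+\frac{4\sqrt{KR}}{\sigma h}\Big)e^{hx+(\tau-h)x_+}\le Me^{hx+(\tau-h)x_+}\le Me^{\tau x_+}. \tag{3.16}
$$

Note that $N=\log(3M)=(\pi/2+o(1))\eta$.

*Step 4: the negative axis.* Let $S=\max\{1,\sup_{x\le0}|F(x)|\}$, which is finite by (3.16). We claim that $S=1+o(1)$.

For $x\le-\ell$, (3.16) gives $|F(x)|\le Me^{-2\eta}\le1$. For $x\in[-2\ell,0]$, the number $s(x)=\sqrt{\sigma^2-mx}$ lies in $[\sigma,1]$, because $2m\ell\le64\eta^3\sigma^2$. If the schedule is accurate on a matrix containing $Q(s(x))$, then (3.12) and (3.15) give $|F(x)|\le1+o(1)$.

In case (I), use the matrices $\operatorname{diag}(Q(\sigma),Q(s(x)),I_{m-4})$ for all $x\in[-\ell,0]$. This proves the claim.

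In case (II), use the single matrix whose blocks are $Q(s(x))$ for

$$
x=-\frac j{K\eta^2},\qquad j=0,1,\dots,\lceil2\eta^4\rceil,
$$

followed by an identity block. The $Q$-blocks fit, since they occupy at most $4\eta^4+4\le\log^4(1/\sigma)$ rows for small $\sigma$. The grid lies in $[-2\ell,0]$, and every point of $[-\ell,0]$ is within $1/(K\eta^2)$ of it. Lemma 3.6(II), applied to $F/S$, gives $|F'|\le C\eta KS$ on the negative axis. Therefore $S\le1+o(1)+CS/\eta$, which proves the claim.

*Step 5: conclusion.* Since $\xi\ge\operatorname{arccosh}2$, we have $F(1/R)/S\ge\cosh(\xi-o(1))$. Lemma 3.6(I) for $F/S$, followed by Lemma 3.1(II), gives

$$
\frac\tau R\ge\Phi\big(\xi-o(1),(1+o(1))\eta\big)\ge(1-o(1))\,\Phi(\xi,\eta).
$$

As $h=o(K)$ and $R\to\infty$, we conclude that $k\ge(1-o(1))K$. ∎

Theorem 3.7, Theorem 3.4 with $\nu=m$, and Lemma 3.1(I) together determine the optimal length.

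**Corollary 3.8.** *Let $k_*(m,\sigma,\delta)$ be the least length of an isotropic schedule that is $\delta$-accurate on all standardized matrices with $m$ rows and $\sigma_{\min}(A)\ge\sigma$. As $\sigma\to0$, uniformly in $m\ge4$ and $0<\delta\le1/2$,*

$$
k_*(m,\sigma,\delta)=(1+o(1))\,\frac m{\sigma^2}\max_{0\le\varphi\le\pi/2}\Big(\operatorname{arccosh}\frac1\delta-\frac{2\varphi}\pi\log\frac1\sigma\Big)\sin\varphi .
$$

*Scalar schedules attain this asymptotic value. For fixed $\delta$,*

$$
k_*(m,\sigma,\delta)=\Big(\frac\pi8+o(1)\Big)\frac m{\sigma^2}\,\frac{\operatorname{arccosh}^2(1/\delta)}{\log(1/\sigma)}.
$$

**Remark 3.9.** Theorem 3.7 concerns the model (1.3). It does not cover noise built from singular vectors, schedules that react to $b$ or to the iterates, or one Gaussian matrix reused at every iteration. It is also a worst-case statement, and leaves room for larger gains on special spectra.

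## 4. Numerical Values of the Speedup

Noiseless RK needs at least $(1-o(1))R\log(1/\delta)$ iterations, so we compare $R\log(1/\delta)$ with $k_*$. For fixed $\delta$, the ratio grows like $\log(1/\sigma)$. For $\delta=\sigma^\vartheta$ with fixed $\vartheta>0$, Corollary 3.8 and Lemma 3.1(I) give

$$
\lim_{\sigma\to0}\frac{R\log(1/\delta)}{k_*}=\frac{\varphi+\tan\varphi}{\sin\varphi\tan\varphi},\qquad\text{where}\quad \varphi+\tan\varphi=\frac{\pi\vartheta}2 .
$$

| $\varphi$ | $\pi/12$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | $5\pi/12$ |
|---|---|---|---|---|---|
| Accuracy exponent $\vartheta$ | 0.34 | 0.70 | 1.14 | 1.77 | 3.21 |
| Limiting ratio | 7.64 | 3.81 | 2.52 | 1.85 | 1.40 |

*Table 2. The limiting gain at accuracy $\delta=\sigma^\vartheta$.*

The ratio exceeds one for every fixed $\vartheta$ and tends to one as $\vartheta\to\infty$. The entries are values of the limiting formula, not experimental measurements. Our analysis assumes exact arithmetic, and we have not optimized the thresholds $C_\varepsilon$ and $\sigma_\varepsilon$.

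## References

[1] A. Agaskar, C. Wang, and Y. M. Lu, *Randomized Kaczmarz algorithms: Exact MSE analysis and optimal sampling probabilities*, IEEE GlobalSIP, 2014.

[2] M. Barré, A. Taylor, and A. d'Aspremont, *Convergence of constrained Anderson acceleration*, arXiv:2010.15482, 2020.

[3] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, *A note on randomized Kaczmarz algorithm for solving doubly-noisy linear systems*, arXiv:2308.16904, 2023.

[4] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li, and A. Ma, *Where have all the Kaczmarz iterates gone?*, arXiv:2510.08563, 2025.

[5] P. Borwein and T. Erdélyi, *Markov- and Bernstein-type inequalities for polynomials with restricted coefficients*, Ramanujan J., 1 (1997).

[6] Y. Gan and G. Wu, *On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems*, arXiv:2608.22259, 2026.

[7] G. H. Golub and R. S. Varga, *Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods*, Numer. Math., 3 (1961).

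[8] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Statist., 19 (1948).

[9] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, *Accelerating stochastic gradient descent for least squares regression*, COLT, 2018.

[10] Y. T. Lee and A. Sidford, *Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems*, FOCS, 2013.

[11] J. Liu and S. J. Wright, *An accelerated randomized Kaczmarz algorithm*, Math. Comp., 85 (2016).

[12] D. Needell, *Randomized Kaczmarz solver for noisy linear systems*, BIT, 50 (2010).

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[14] D. Scieur, A. d'Aspremont, and F. Bach, *Nonlinear acceleration of stochastic algorithms*, arXiv:1706.07270, 2017.

[15] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

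[16] S. Steinerberger, *Randomized Kaczmarz converges along small singular vectors*, SIAM J. Matrix Anal. Appl., 42 (2021).

[17] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009).

[18] A. Zouzias and N. M. Freris, *Randomized extended Kaczmarz for solving least squares*, SIAM J. Matrix Anal. Appl., 34 (2013).
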